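# Discretization algorithms for definable generalized semi-infinite programs with coupling equality constraints without solution stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** For generalized semi-infinite programs whose lower-level equality constraints depend on the upper-level variables, Zingler, Lipow and Mitsos proved convergence of a discretization algorithm under Lipschitz stability of the solutions of these equations and a lower-level Slater condition. We remove both conditions for problems on compact boxes whose functions are continuously differentiable and definable in a polynomially bounded o-minimal structure, or in an exponentially bounded one containing the exponential function. This class includes all real analytic problems. Our algorithm uses finite nonlinear subproblems, assumed to be solved exactly, that involve only function values and first derivatives. After finitely many subproblems it proves infeasibility or gives valid lower and upper bounds with any prescribed positive gap. If a global solution exists, every accumulation point of the iterates is one. We also show that definability cannot be replaced by infinite differentiability, for any deterministic method built from subproblems of this kind.

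**Keywords** Generalized Semi-Infinite Programming · Equality Constraints · Global Optimization · Adaptive Discretization · O-minimal Structures

## 1 Introduction

The subject of this paper is the generalized semi-infinite program (GSIP)

$$
f^*:=\inf_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g(x,y)\le 0\quad\forall y\in\mathcal Y(x),\tag{GSIP-eq}
$$

where

$$
\mathcal X:=\{x\in\bar{\mathcal X}\mid c(x)\le0\},\qquad
\mathcal Y(x):=\{y\in\bar{\mathcal Y}\mid h^{ineq}(x,y)\le0,\ h^{eq}(x,y)=0\}.
$$

We denote its feasible set by $\mathcal F$. This set need not be closed, so the infimum need not be attained. The following assumption is in force throughout.

**Assumption 1** The sets $\bar{\mathcal X}\subset\mathbb R^{n_x}$ and $\bar{\mathcal Y}\subset\mathbb R^{n_y}$ are compact boxes with nonempty interior. The functions $f,c,g,h^{ineq},h^{eq}$ are continuously differentiable on a neighborhood of $\bar{\mathcal X}$ or $\bar{\mathcal X}\times\bar{\mathcal Y}$, respectively.

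When the lower level is nonconvex, a standard route to global solutions is the adaptive discretization of Blankenship and Falk [2], which calls a global solver for finite nonlinear programs. Mitsos and Tsoukalas [3] extended it to GSIPs without coupling equality constraints $h^{eq}$. Stuber and Barton [4] and Djelassi et al. [5] admit such constraints if they determine some lower-level variables uniquely. The closest work to ours is that of Zingler, Lipow and Mitsos [1], who replace uniqueness by Lipschitz lower semi-continuity of the solution set. They also need a Slater condition, and their realizations require a known Lipschitz constant or a Jacobian of full rank. They leave upper bounds for nonlinear equations as a conjecture.

Other approaches impose different restrictions. The methods of [6, 7] are designed for polynomial data. Tests based on the topological degree [8] verify only solutions that survive perturbations of the equations. Finally, the statement that (GSIP-eq) has a feasible point with $f\le t$ is a first-order sentence, so decision procedures from logic apply in principle. They exist for polynomials [9], for restricted Pfaffian functions relative to a consistency oracle [10], and for the exponential function under Schanuel's conjecture [11]. Miller [12] gives one for analytic and quasianalytic functions, based on resolution of singularities and on oracles involving derivatives of all orders. These procedures decide more sentences than we need, but they depend on algebraic, differential or quasianalytic structure of the data.

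In this work, we give a discretization algorithm that needs no stability, uniqueness, rank or Slater condition and no problem constants. It uses first derivatives only and admits functions that are flat or just once differentiable. Theorem 1 shows that its lower and upper bounds converge to $f^*$ and that its iterates accumulate only at global solutions whenever one exists. Up to gap $\varepsilon$, its subproblems have $O(\log\log(1/\varepsilon))$ variables, however many discretization points are used.

In exchange, we assume that the data are definable in an o-minimal structure of polynomial or exponential growth (Assumption 2). This covers all problems considered in [1], after a reformulation of nonsmooth terms. The hypotheses are nevertheless not nested, since [1, Theorem 1] allows arbitrary continuous data if stability information is supplied. Theorem 2 shows that, without stability, even $C^\infty$ data do not suffice for methods of our type. As in [1, Theorem 1], subproblems are assumed to be solved exactly.

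Several ingredients are borrowed. Penalizing the lower-level constraints of a GSIP appears in [13], and exact penalization through the Łojasiewicz inequality in [14]. Schaefer and Štefankovič [15] combine that inequality with repeated squaring to pass between strict and nonstrict quantified polynomial formulas. Expressing critical values of a min-function as critical values of a smooth convex combination is a device from nonsmooth Sard theorems [16, 17]. Identifying a number by a separation bound is familiar from exact algebraic computation [18]. Our contributions are the recursive lower-bounding problem, its exact solution by discretization without a known separation bound, and the two theorems.

Section 2 reviews the result of [1]. Section 3 develops the algorithm and proves convergence. Section 4 examines the assumptions, and Section 5 contains examples and remarks on implementation.

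We write $\|\cdot\|$ for the Euclidean norm, $v_+$ for the componentwise positive part, and $\sigma^k$ for the $k$-fold composition of a function $\sigma$.

## 2 Existing discretization-based algorithms and their limits

The procedure of [2] imposes the semi-infinite constraint at finitely many points $y^d$, solves the resulting relaxation, and adds a most violated point for the solution $x^d$. It converges because each new point excludes a neighborhood of $x^d$. With coupling equations, $y^d$ typically leaves $\mathcal Y(x)$ as soon as $x$ moves, and no neighborhood is excluded.

The remedy in [1] is to attach to each $y^d$ a variable that solves the equations and stays near $y^d$. Convergence is proved under two conditions.

* **Stability** [1, Assumption 3]. For infeasible $\hat x$ and $\hat y\in\mathcal Y(\hat x)$, the equations have a solution within distance $L_{\hat x}\|x-\hat x\|$ of $\hat y$ for all $x$ in a ball around $\hat x$. The radii of these balls are bounded away from zero.
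* **Slater condition** [1, Assumption 4]. For every $\hat x\in\mathcal X$ with $f(\hat x)<f^*$, some $y\in\mathcal Y(\hat x)$ satisfies $g(\hat x,y)>0$ and $h^{ineq}(\hat x,y)<0$.

The next two examples show what an algorithm without these conditions has to cope with.

**Example 1** Let $\mathcal X=\bar{\mathcal Y}=[0,1]$, $f=0$, $g=x+y$ and $h^{eq}=xy$. The largest violation is $1$ at $x=0$ and equals $x$ for $x>0$. The problem is therefore infeasible, although the violation has infimum zero. The points that exclude $x=0$ have no nearby lower-level feasible points for $x>0$.

**Example 2** Let $\mathcal X=[-1,1]$, $\bar{\mathcal Y}=[-2,2]$, $f=x$, $g=1$, $h^{ineq}=x$ and $h^{eq}=y-x$. Both conditions hold, but $\mathcal F=(0,1]$ and no global solution exists. The solutions in [1, Theorem 1] must thus be understood as solutions of the relaxation that ignores lower-level points with an active inequality. Our statements refer to $\mathcal F$ itself.

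## 3 Handling coupling equality constraints without solution stability

We do not follow solutions of the equations. Instead, for each objective level $t$, we construct two sequences of max-min problems over boxes. A zero value in the first sequence proves $f^*\ge t$, and a zero value in the second proves $f^*\le t$. Discretization only encloses these values in intervals. However, each value belongs to a finite set of critical values, and two further subproblems detect when the interval contains just one of them.

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^n$, called *definable*, with the following properties. It contains the semialgebraic sets, it is closed under Boolean operations, products and projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is. Anything described by a first-order formula in definable objects is definable. We use these standard facts [19, 20].

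* **F.1** A definable family of nonempty sets has a definable selection. A bounded definable map on $(0,1]$ is continuous on some $(0,\delta]$ and has a limit at $0$.
* **F.2** Every finite definable partition of $\mathbb R^n$ is refined by a finite cylindrical decomposition into definable cells that are connected $C^1$ submanifolds. A given definable function can be made continuous on each cell.
* **F.3** A nonempty definable set $\mathcal A$ satisfies $\dim\operatorname{cl}\mathcal A=\dim\mathcal A$ and $\dim(\operatorname{cl}\mathcal A\setminus\mathcal A)<\dim\mathcal A$. The dimension of a finite union is the largest dimension of its members.

The structure is *polynomially bounded* if every definable function $\mathbb R\to\mathbb R$ is eventually bounded by a power. It is *exponentially bounded* if every such function is eventually bounded by an iterate of $\exp$. Define

$$
\sigma_{pol}(s):=\frac{s^2}{1+s^2},\qquad \sigma_{exp}(s):=e^{-1/s}\qquad(s>0),
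$$

and let both functions be zero for $s\le0$. The algorithm uses one of them, denoted by $\sigma$.

**Assumption 2** The restrictions of $f,c,g,h^{ineq},h^{eq}$ to the boxes are definable in one o-minimal structure. Either this structure is polynomially bounded and $\sigma=\sigma_{pol}$, or it is exponentially bounded, contains $\exp$, and $\sigma=\sigma_{exp}$.

Both choices of $\sigma$ are $C^1$ and nondecreasing, and

$$
0<\sigma(s)\le\min\{1,s/2,s^2\}\qquad(s>0).\tag{1}
$$

In particular, $\ell(\eta):=\min\{j\ge0\mid\sigma^j(1)\le\eta\}$ is $O(\log\log(1/\eta))$ as $\eta\downarrow0$. We need the following variant of the Łojasiewicz inequality (compare [20]), in which one function may be discontinuous.

**Lemma 1** *Consider a structure and a function $\sigma$ as in Assumption 2. Let $\mathcal Z$ be a compact definable set, let $\alpha:\mathcal Z\to\mathbb R$ be continuous and definable, and let $\beta:\mathcal Z\to[0,\infty)$ be definable. Suppose that each point with $\alpha>0$ has a neighborhood in $\mathcal Z$ on which $\beta$ has a positive lower bound. Then $\sigma^k\circ\alpha\le\beta$ on $\mathcal Z$ for all large $k$.*

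*Proof* For $s>0$ put $u(s):=\inf(\{1\}\cup\{\beta(\zeta)\mid\alpha(\zeta)\ge s\})$. This function is definable and nondecreasing, and it is positive by compactness. We have $\sigma_{pol}^k(s)\le s^{2^k}$ and $\sigma_{exp}^k(s)=1/\exp^k(1/s)$. The growth bound for $s\mapsto1/u(1/s)$ therefore gives $k_0\ge1$ and $s_0>0$ with $\sigma^{k_0}\le u$ on $(0,s_0]$.

If $k\ge k_0$ and $2^{1-k}\le u(s_0)$, then (1) yields $\sigma^k\le u$ on $(0,\infty)$. Thus $\sigma^k(\alpha(\zeta))\le u(\alpha(\zeta))\le\beta(\zeta)$ where $\alpha(\zeta)>0$. Elsewhere $\sigma^k(\alpha(\zeta))=0$. □

The constraints enter the algorithm through the $C^1$ residuals

$$
r(x,y):=\|h^{eq}(x,y)\|^2+\|h^{ineq}(x,y)_+\|^2,\qquad
a_t(x):=\|c(x)_+\|^2+(f(x)-t)_+^2 .
$$

### 3.1 Lower-bounding problem

Example 1 shows that we cannot ask for a fixed amount of violation at every $x$. We therefore adapt the required amount $z$ recursively: the residual left in the attempt to reach violation $z$ becomes the next requirement. Define

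$$
T(x,t,z):=\min\Big\{\sigma(z-a_t(x)),\ \min_{y\in\bar{\mathcal Y}}\big[r(x,y)+\sigma(z-g(x,y))\big]\Big\}.
$$

The lower-bounding problem of depth $k$ at level $t$ is

$$
E_k(t):=\max_{x\in\bar{\mathcal X}}z_k(x),\qquad z_0:=1,\quad z_i(x):=T(x,t,z_{i-1}(x)).\tag{LBP}
$$

Put $f^L:=\min_{\bar{\mathcal X}}f-1$ and $f^U:=\max_{\bar{\mathcal X}}f$.

**Lemma 2** *(i) If $E_k(t)=0$, no feasible point satisfies $f\le t$.*

*Under Assumption 2, the following also hold.*

*(ii) If no feasible point satisfies $f\le t$, then $E_k(t)=0$ for all large $k$.*

*(iii) If $\mathcal F\ne\emptyset$, there is $K$ such that $E_k(t)=0$ whenever $\eta>0$, $f^L\le t\le f^*-\eta$ and $k\ge K+\ell(\eta)$.*

*Proof* Let
$$\varphi(x,t):=\max\big(\{a_t(x)\}\cup\{g(x,y)\mid y\in\mathcal Y(x)\}\big).$$
Then $\varphi\ge0$, with equality exactly if $x\in\mathcal F$ and $f(x)\le t$. The function $T$ is continuous and nondecreasing in $z$. Since the minimum over $y$ is attained,

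$$
0\le T(x,t,z)\le\sigma(z),\qquad T(x,t,z)=0\iff z\le\varphi(x,t).\tag{2}
$$

If $\varphi(x,t)=0$, then (2) gives $z_i(x)>0$ for all $i$. This proves (i).

For the other parts, we prove the following claim. *Let $\mathcal Z\subset\bar{\mathcal X}\times\mathbb R$ be compact and definable. Let $s_0:\mathcal Z\to[0,\infty)$ be continuous and definable, with $\varphi>0$ wherever $s_0>0$. Put $s_{i+1}(x,t):=T(x,t,s_i(x,t))$. Then $s_k\equiv0$ for all large $k$.*

Each $s_i$ is continuous and definable, and $0\le s_{i+1}\le\sigma\circ s_i\le s_i$. We use induction on $\dim\mathcal Z$, the empty set being trivial. Partition $\mathcal Z$ into finitely many cells $\mathcal A$ on which $\varphi$ is continuous. Let $\mathcal Z'$ be the closure of the union of the sets $\operatorname{cl}\mathcal A\setminus\mathcal A$. By F.3, this is a compact definable subset of $\mathcal Z$ of smaller dimension. Hence $s_j=0$ on $\mathcal Z'$ for some $j$.

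Now let $s_j(\zeta)>0$. Then $s_0(\zeta)>0$, so $\varphi(\zeta)>0$. Moreover $\zeta\notin\mathcal Z'$, so $\zeta$ lies in the closure of no cell other than its own. Consequently $\varphi|_{\mathcal Z}$ is continuous at $\zeta$. Lemma 1 thus applies with $\alpha=s_j$ and $\beta=\varphi$, and gives $k$ with
$$s_{j+k}\le\sigma^k\circ s_j\le\varphi\quad\text{on }\mathcal Z.$$
By (2), $s_{j+k+1}\equiv0$. This proves the claim.

Part (ii) is the case $\mathcal Z=\bar{\mathcal X}\times\{t\}$, $s_0=1$. For (iii), take $\mathcal Z=\bar{\mathcal X}\times[f^L,f^*]$ and $s_0=f^*-t$, and choose $K$ with $s_K\equiv0$. If $f^L\le t\le f^*-\eta$, then
$$z_{\ell(\eta)}(x)\le\sigma^{\ell(\eta)}(1)\le\eta\le s_0(x,t).$$
Monotonicity of $T$ gives $z_{\ell(\eta)+K}(x)\le s_K(x,t)=0$, and all later terms vanish by (2). □

### 3.2 Upper-bounding problem

For $k\ge1$ consider the standard semi-infinite restriction

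$$
\mathcal F_k:=\{x\in\mathcal X\mid\sigma^k(g(x,y))\le r(x,y)\ \ \forall y\in\bar{\mathcal Y}\}.
$$

For a box $\mathcal B\subseteq\bar{\mathcal X}$, the upper-bounding problem is

$$
I_k(t,\mathcal B):=\max_{x\in\mathcal B}\ \min\Big\{-a_t(x),\ \min_{y\in\bar{\mathcal Y}}\big[r(x,y)-\sigma^k(g(x,y))\big]\Big\}.\tag{UBP}
$$

**Lemma 3** *(i) The sets $\mathcal F_k$ are compact, and $\mathcal F_k\subseteq\mathcal F_{k+1}\subseteq\mathcal F$. We have $I_k(t,\mathcal B)=0$ if and only if $\mathcal B\cap\mathcal F_k$ contains a point with $f\le t$.*

*Under Assumption 2, the following also hold.*

*(ii) $\mathcal F=\bigcup_k\mathcal F_k$.*

*(iii) If $\mathcal F\neq\emptyset$, there is $K$ such that $I_k(t,\bar{\mathcal X})=0$ whenever $\eta>0$, $t\ge f^*+\eta$ and $k\ge K+\ell(\eta)$.*

*Proof* Part (i) follows from continuity, (1), $a_t\ge0$, and the equivalence of $r(x,y)=0$ with $y\in\mathcal Y(x)$. For (ii), fix $x\in\mathcal F$ and apply Lemma 1 on $\bar{\mathcal Y}$ with $\alpha=g(x,\cdot)$ and $\beta=r(x,\cdot)$.

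For (iii), F.1 provides a continuous definable curve $x:[0,\delta]\to\bar{\mathcal X}$ with $x(s)\in\mathcal F$ and $f(x(s))\le f^*+s$ for $s>0$. Lemma 1 on $[0,\delta]\times\bar{\mathcal Y}$ gives $K_0$ with

$$
\sigma^{K_0}\big(\min\{s,g(x(s),y)\}\big)\le r(x(s),y)\qquad\text{for all }s,y.
$$

Take $s=\min\{\eta,\delta\}$ and $j=\ell(s)\le\ell(\eta)+\ell(\delta)$. For every $v>0$, (1) gives $\sigma^{j+1}(v)\le\min\{s,v\}$. Hence $x(s)\in\mathcal F_{K_0+j+1}$, and $K=K_0+\ell(\delta)+1$ suffices. □

### 3.3 Exact solution of the bounding problems by discretization

Both (LBP) and (UBP) have the form

$$
\begin{aligned}
&\omega:=\max_{x\in\mathcal B}z_m(x),\qquad z_0:=1,\\
&z_i(x):=\min\Big\{p(x,z_{i-1}(x)),\ \min_{y\in\bar{\mathcal Y}}q(x,y,z_{i-1}(x))\Big\}.
\end{aligned}\tag{MM}
$$

Here $\mathcal B$ is a box with nonempty interior, and $p,q$ are $C^1$ and nondecreasing in their last argument. We have $m=k$ in (LBP) and $m=1$ in (UBP). For a finite set $\mathcal Y^D\subset\bar{\mathcal Y}$, the discretized problem is

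$$
\begin{aligned}
\max_{x\in\mathcal B,\ z\in\mathbb R^m}\quad&z_m\\
\text{s.t.}\quad&z_i\le p(x,z_{i-1}),\quad z_i\le q(x,y^d,z_{i-1})\quad\forall y^d\in\mathcal Y^D,\qquad i=1,\dots,m,
\end{aligned}\tag{MM-D}
$$

again with $z_0=1$. The discretization points are fixed.

To describe the candidates for $\omega$, let $N:=n_x+2$. For $\mu\in[0,1]^N$ define

$$
\lambda_0(\mu):=\prod_{l=1}^N(1-\mu_l),\qquad\lambda_j(\mu):=\mu_j\prod_{l<j}(1-\mu_l)\quad(j=1,\dots,N).
$$

This maps the cube onto the standard simplex. Let $w$ collect $x\in\mathcal B$ and, for each stage $i=1,\dots,m$, a vector $\mu^i\in[0,1]^N$ and points $y^{i1},\dots,y^{iN}\in\bar{\mathcal Y}$. Then $w$ ranges over a box $\mathcal W=[w^L,w^U]$. Put $\Phi_0:=1$,

$$
\Phi_i(w):=\lambda_0(\mu^i)\,p(x,\Phi_{i-1}(w))+\sum_{j=1}^N\lambda_j(\mu^i)\,q(x,y^{ij},\Phi_{i-1}(w)),
$$

and $\Phi:=\Phi_m$. Call a coordinate *free* at a point if it lies strictly between its bounds. The compact set

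$$
\mathcal C:=\{w\in\mathcal W\mid(w_l-w_l^L)(w_l^U-w_l)\,\partial_l\Phi(w)=0\ \text{ for all }l\}
$$

consists of the points at which $\Phi$ is stationary in all free coordinates.

**Lemma 4** *We have $\omega\in\Phi(\mathcal C)$. Under Assumption 2, $\Phi(\mathcal C)$ is finite.*

*Proof* Let $x^*$ be a maximizer in (MM), and put $z_i^*:=z_i(x^*)$. Among the functions $p$ and $q(\cdot,y,\cdot)$ with $y\in\bar{\mathcal Y}$, call those *active at stage $i$* whose value at $(x^*,z_{i-1}^*)$ is $z_i^*$. Their gradients at that point form a nonempty compact set $\mathcal A_i$ of pairs $(\alpha,\beta)\in\mathbb R^{n_x}\times[0,\infty)$.

By Danskin's theorem [22], the minimum of a compactly indexed family with jointly continuous values and gradients is locally Lipschitz. Its directional derivative is the least directional derivative of an active member. The chain rule therefore gives

$$
z_i'(x^*;u)=\min_{(\alpha,\beta)\in\mathcal A_i}\big[\alpha^Tu+\beta\,z_{i-1}'(x^*;u)\big].
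$$

Define $\mathcal G_0:=\{0\}$ and
$$\mathcal G_i:=\{\alpha+\beta d\mid(\alpha,\beta)\in\operatorname{conv}\mathcal A_i,\ d\in\mathcal G_{i-1}\}.$$
These sets are compact. They are convex because $\beta\mathcal G+\beta'\mathcal G=(\beta+\beta')\mathcal G$ for convex $\mathcal G$ and $\beta,\beta'\ge0$. Using $\beta\ge0$ again, induction yields $z_i'(x^*;u)=\min_{d\in\mathcal G_i}d^Tu$.

Let $\mathcal V$ be the span of the coordinate directions that are free at $x^*$. Optimality gives $z_m'(x^*;u)\le0$ for all $u\in\mathcal V$. Thus the orthogonal projection of $\mathcal G_m$ onto $\mathcal V$ cannot be strictly separated from zero, and some $d_m\in\mathcal G_m$ is orthogonal to $\mathcal V$. Write recursively $d_i=\alpha_i+\beta_id_{i-1}$ with $(\alpha_i,\beta_i)\in\operatorname{conv}\mathcal A_i$ and $d_{i-1}\in\mathcal G_{i-1}$.

By Carathéodory's theorem, $(\alpha_i,\beta_i)$ is a convex combination of at most $N$ active gradients. Choose $\mu^i$ and $y^{ij}$ to represent this combination, giving weight zero to unused terms. Together with $x^*$, this defines $w^*\in\mathcal W$. By induction, $\Phi_i(w^*)=z_i^*$ and $\nabla_x\Phi_i(w^*)=d_i$. Hence $\Phi(w^*)=\omega$, and $\Phi$ is stationary in the free coordinates of $x$.

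The variables of stage $i$ do not affect $\Phi_{i-1}$, and they affect $\Phi$ only through $\Phi_i$. Each $y^{ij}$ has weight zero or minimizes $q(x^*,\cdot,z_{i-1}^*)$ over $\bar{\mathcal Y}$. In both cases $\Phi_i$ is stationary in its free coordinates. A vanishing weight has a vanishing factor, which comes from a coordinate of $\mu^i$ that is not free. Varying a free coordinate of $\mu^i$ therefore moves weight only among active terms and leaves $\Phi_i=z_i^*$. This proves $w^*\in\mathcal C$.

Under Assumption 2, $\Phi|_{\mathcal W}$ and its partial derivatives are definable, and hence so is $\mathcal C$. By F.2, $\mathcal C$ is a finite union of connected $C^1$ manifolds, each contained in the relative interior of a face of $\mathcal W$. Tangent vectors of such a manifold involve only free coordinates. So $\Phi$ is constant on each manifold. □

Given $L\le\omega\le U$, we consider the two finite nonlinear programs

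$$
\min\ \text{and}\ \max\ \ \Phi(w)\quad\text{s.t.}\quad w\in\mathcal C,\ \ L\le\Phi(w)\le U.\tag{MM-C}
$$

**Algorithm 1** (exact value of (MM)). Start with $\mathcal Y^D=\emptyset$ and repeat:

1. Solve (MM-D). Let $\bar x$ be the solution and $U$ the optimal value.
2. Compute $z_1(\bar x),\dots,z_m(\bar x)$ by solving the $m$ minimization problems over $\bar{\mathcal Y}$ in (MM). Add one minimizer of each to $\mathcal Y^D$, and set $L:=z_m(\bar x)$.
3. Solve both problems (MM-C). If their values agree, return this value.

**Proposition 1** *All subproblems of Algorithm 1 have optimal solutions, and a returned value equals $\omega$. Under Assumption 2, the algorithm terminates finitely.*

*Proof* Define $z_i^D(x)$ by the recursion in (MM) with $\mathcal Y^D$ in place of $\bar{\mathcal Y}$. By monotonicity of $p$ and $q$, we have $z_i^D\ge z_i$, and $z_m^D(x)$ is the optimal value of (MM-D) for fixed $x$. Hence (MM-D) is solvable, and $L\le\omega\le U=z_m^D(\bar x)$. By Lemma 4, the compact feasible set of (MM-C) contains a point of value $\omega$. This proves the first statement.

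By induction on $i$, the functions $z_i$ and $z_i^D$ are bounded and Lipschitz on $\mathcal B$, uniformly in $\mathcal Y^D$. Let $\Lambda>0$ be a common Lipschitz constant. If $\hat x$ is an earlier iterate, its minimizers belong to $\mathcal Y^D$, so $z_i^D(\hat x)=z_i(\hat x)$ for all $i$. Therefore

$$
U-L=z_m^D(\bar x)-z_m(\bar x)\le2\Lambda\|\bar x-\hat x\|.
$$

Under Assumption 2, there is $\gamma>0$ such that all other elements of $\Phi(\mathcal C)$ are at distance at least $\gamma$ from $\omega$. An iteration that does not terminate has $U-L\ge\gamma$. Its iterate is then at distance at least $\gamma/(2\Lambda)$ from all earlier ones. Since $\mathcal B$ is compact, this happens only finitely often. □

The algorithm uses neither $\gamma$ nor $\Lambda$.

### 3.4 Bounding algorithm

All values $E_k$ and $I_k$ below are computed by Algorithm 1.

**Algorithm 2** (solution of (GSIP-eq)).

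1. Set $LBD:=f^L$ and $UBD:=f^U$. For $k=1,2,\dots$:
   * if $E_k(f^U)=0$, return *infeasible*;
   * if $I_k(f^U,\bar{\mathcal X})=0$, set $\kappa:=k$ and $i:=1$, and go to Step 2.
2. Put $t^-:=(2\,LBD+UBD)/3$ and $t^+:=(LBD+2\,UBD)/3$. For $k=1,2,\dots$:
   * if $E_k(t^-)=0$, set $LBD:=t^-$ and go to Step 3;
   * if $I_k(t^+,\bar{\mathcal X})=0$, set $UBD:=t^+$ and $\kappa:=k$, and go to Step 3.
3. Set $\mathcal B:=\bar{\mathcal X}$. While $\operatorname{diam}\mathcal B>UBD-LBD$, bisect a longest edge and replace $\mathcal B$ by a closed half $\mathcal B'$ with $I_\kappa(UBD,\mathcal B')=0$.
4. Record $LBD^i:=LBD$, $UBD^i:=UBD$, $\mathcal B^i:=\mathcal B$ and the midpoint $x^i$ of $\mathcal B$. Increase $i$ by one and go to Step 2.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let all subproblems be solved exactly. If (GSIP-eq) is infeasible, Algorithm 2 reports this after finitely many subproblems. Otherwise Step 1 and every iteration require finitely many subproblems, and the following hold with $\Delta_i:=(2/3)^i(f^U-f^L)$.*

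*(a) $LBD^i\le f^*\le UBD^i=LBD^i+\Delta_i$.*

*(b) The box $\mathcal B^i$ has diameter at most $\Delta_i$ and contains a point of $\mathcal F$ with $f\le UBD^i$.*

*(c) Every accumulation point of $\{x^i\}$ minimizes $f$ over $\operatorname{cl}\mathcal F$. If (GSIP-eq) has a global solution, every accumulation point is a global solution.*

*(d) There is a constant $K$, depending on the problem, such that each subproblem of iteration $i$ has at most*
$$n_x+(n_x+2)(n_y+1)\big(K+\ell(\Delta_i/4)\big)$$
*variables.*

*Proof* By Proposition 1, each test takes finitely many subproblems. If $\mathcal F=\emptyset$, the second test in Step 1 never succeeds by Lemma 3(i), and the first eventually does by Lemma 2(ii). If $\mathcal F\ne\emptyset$, the first never succeeds by Lemma 2(i), and the second eventually does by Lemma 3(ii). Assume $\mathcal F\ne\emptyset$ from now on.

Suppose that iteration $i$ starts with valid bounds at distance $\Delta_{i-1}$, as is the case for $i=1$. With $\eta:=\Delta_i/4$ we have $t^+-t^-=2\eta$. Thus $t^-\le f^*-\eta$ or $t^+\ge f^*+\eta$. By Lemmas 2(iii) and 3(iii), Step 2 ends with $k\le K+\ell(\eta)$, where $K\ge1$ does not depend on $i$. The updated bound is valid by Lemma 2(i) or 3(i), and the new gap is $\Delta_i$. This proves (a) by induction.

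The largest subproblems are (MM-C), with $n_x+m(n_x+2)(n_y+1)$ variables. Since $m\le k$ in Step 2 and $m=1$ in Step 3, we obtain (d).

On entry to Step 3, $\kappa$ is the *smallest* index with $I_\kappa(UBD,\bar{\mathcal X})=0$, because the indices are tested in increasing order. If a box contains a point of $\mathcal F_\kappa$ with $f\le UBD$, so does one of its halves. Step 3 is therefore well defined and finite. It ends with a box containing some $\tilde x^i\in\mathcal F_\kappa$ with $f(\tilde x^i)\le UBD^i$. This proves (b).

We have $\|x^i-\tilde x^i\|\to0$ and $f(\tilde x^i)\to f^*$. Hence every accumulation point lies in $\operatorname{cl}\mathcal F$ and has value $f^*=\min_{\operatorname{cl}\mathcal F}f$. Finally, let $x^*$ be a global solution. By Lemma 3(ii), $x^*\in\mathcal F_{k^*}$ for some $k^*$. As $f(x^*)\le UBD^i$, minimality gives $\kappa\le k^*$ in every iteration. All $\tilde x^i$ then lie in the compact set $\mathcal F_{k^*}\subseteq\mathcal F$, and so does every accumulation point. This proves (c). □

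Validity of the bounds rests only on Lemmas 2(i) and 3(i) and the first statement of Proposition 1. It therefore holds under Assumption 1 alone.

## 4 Specializations and limits of the assumptions

### 4.1 Problem classes covered by Theorem 1

Real analytic functions restricted to compact boxes are definable in the polynomially bounded structure $\mathbb R_{an}$. Adding the unrestricted exponential function gives the structure $\mathbb R_{an,exp}$, which is o-minimal and exponentially bounded [20, 21]. It contains every function composed of finitely many arithmetic operations, exponentials, logarithms, real powers, restricted analytic functions, absolute values, minima and maxima.

Since no constraint qualification is needed, nonsmooth terms can be removed with auxiliary variables at the level where they occur. For example, $v=\max\{v_1,v_2\}$ becomes $v\ge v_1$, $v\ge v_2$, $(v-v_1)(v-v_2)=0$. A binary variable is described by $v(1-v)=0$. Theorem 1 thus applies to all test problems of [1], including its Examples 10 and 11, for which stability fails.

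More generally, every closed definable set is the zero set of a definable $C^1$ function [20, 4.22]. Suppose that the host sets are compact, that the data are merely continuous, and that all are definable in a structure as in Assumption 2. Apply this result to
$$\{(x,f(x))\mid x\in\mathcal X\}\quad\text{and}\quad\{(x,y,g(x,y))\mid x\in\mathcal X,\ y\in\mathcal Y(x)\}.$$
It follows that an equivalent problem with one more variable at each level satisfies Assumptions 1 and 2. This is an existence statement, and the algorithm must be given such a description.

Optimistic bilevel programs are covered as well. The condition that $y$ minimizes $\psi(x,\cdot)$ over $\mathcal Y(x)$ means that $y\in\mathcal Y(x)$ and $\psi(x,y)-\psi(x,y')\le0$ for all $y'\in\mathcal Y(x)$. This has the form (GSIP-eq) with upper-level variables $(x,y)$. Under Assumptions 1 and 2, the bounds therefore refer to exact lower-level optimality, with arbitrary coupling equations.

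### 4.2 Smoothness cannot replace definability

Let $J(\xi)$ list the values and the derivatives, up to some finite order, of the problem functions at $\xi\in\bar{\mathcal X}\times\bar{\mathcal Y}$. By a *subproblem* we now mean any program

$$
\min_{v,\ \xi^1,\dots,\xi^n}\ \Psi\big(v,(\xi^j,J(\xi^j))_{j\le n}\big)\quad\text{s.t.}\quad\big(v,(\xi^j,J(\xi^j))_{j\le n}\big)\in\mathcal A,\tag{3}
$$

where $v$ is a vector of auxiliary variables, and $\Psi$ and $\mathcal A$ are definable in $\mathbb R_{an,exp}$.

A *subproblem-based method* accesses the data only by posing such programs. It chooses each one, including its size and derivative order, deterministically from the previous answers. Each posed program must be infeasible or solvable, and the answer is either "infeasible" or a global minimizer with its value. The method is *valid* on a class of problems if the lower bounds that it announces are correct on that class, whichever minimizers are returned. Algorithm 2 is such a method, and it is valid under Assumption 1.

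**Theorem 2** *Let $\mathcal X=[0,2]$, $\bar{\mathcal Y}=[0,1]^3$, $f(x)=x$ and $h^{eq}(x,y)=xy_3$, with no coupling inequalities. There is a $C^\infty$ function $g$ with $f^*=2$ for which no subproblem-based method that is valid for all $C^\infty$ choices of $g$ ever announces a positive lower bound.*

The proof is in Appendix A. In this problem, the Slater condition of Section 2 holds trivially, and stability fails only at the single point $x=0$.

## 5 Examples and remarks on implementation

The first example shows how fixed discretization points can settle a problem with a coupling equation.

**Example 3** Let $\mathcal X=\bar{\mathcal Y}=[0,1]$, $f=0$, $g=1$ and $h^{eq}=y-x$. In the usual discretization, each point excludes just one value of $x$. For (LBP) with $k=1$, $t=0$ and $\sigma_{pol}$, we have $p(x,1)=1/2$ and $q(x,y,1)=(y-x)^2$. Every finite discretization gives $U>0$, whereas $L=0$.

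At a point of $\mathcal C$, stationarity in $\mu$ forces all terms of positive weight to have the same value. If this value is neither $0$ nor $1/2$, all points $y^{1j}$ of positive weight lie in $\{0,1\}$. Then either $x\in\{0,1\}$, or stationarity in $x$ forces both endpoints to occur and $x=1/2$. Hence $\Phi(\mathcal C)\subseteq\{0,\frac14,\frac12,1\}$, and Algorithm 1 proves infeasibility as soon as $U<1/4$. The three points $0,\frac12,1$ already give $U=1/16$.

**Example 4** In Example 1 with $t=0$, we have $\varphi(x,0)=x<1$ for $0<x<1$, so $E_1(0)>0$. The choice $y=1$ shows that $z_1(x)\le x^2\le\varphi(x,0)$ for all $x$. By (2), $E_2(0)=0$. Depth two thus proves infeasibility although the violation is not bounded away from zero.

Exact subproblem solutions are a real restriction. If the equation in Example 3 is written as $(y-x)^2=0$, adding any $\delta>0$ to its left-hand side makes every $x$ feasible. No conclusion that is insensitive to small errors in the data can therefore prove this problem infeasible. In addition, the numbers $\sigma^k(s)$ decrease very quickly, and (MM-C) is degenerate. We have not carried out numerical experiments and make no claim of practical efficiency.

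## 6 Conclusion

For $C^1$ data on boxes that satisfy Assumption 2, adaptive discretization with exact subproblem solutions solves GSIPs with arbitrary coupling equality constraints. The stability and Slater conditions of [1] are not needed, and neither are the constants used to realize them. The algorithm also gives convergent upper bounds, handles nonclosed feasible sets, and adds no variables for new discretization points. By Theorem 2, no subproblem-based method has the same guarantee for all smooth data.

Two limitations remain besides exactness. The algorithm encloses feasible points in arbitrarily small boxes, but the midpoints of these boxes need not be feasible. We also bound only the number of variables in the subproblems. A bound on the number of discretization points would require quantitative information on the separation of the critical values in Lemma 4.

## A Appendix: proof of Theorem 2

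In this appendix, "definable" refers to $\mathbb R_{an,exp}$, and $\sigma=\sigma_{exp}$. Put $\tau_1:=1$ and $\tau_{l+1}:=\sigma^l(\tau_l)$, so that $0<\tau_{l+1}\le\tau_l/2$.

### A.1 Construction of the problem

Let $\chi(s;u,v):=\sigma(s-u)\sigma(v-s)$. For $u<v$, this function is positive on $(u,v)$ and vanishes with all its derivatives elsewhere. Define

$$
b_{\alpha,\alpha'}(x,y):=\chi(x;\alpha',2\alpha)\,\chi(y_1;\alpha/2,\alpha)\,\chi(y_2;\alpha'/2,\alpha'),\qquad b_l:=b_{\tau_l,\tau_{l+1}},
$$

$$
b:=\sum_{l\ge1}b_l,\qquad g:=y_3+b,\qquad g_i:=g-b_i .
$$

All derivatives of $\sigma$ are bounded and vanish at zero. Because of the last factor, each partial derivative of $b_l$ is therefore uniformly $O(\tau_{l+1})$. Hence the series may be differentiated termwise, and $g$ and $g_i$ are $C^\infty$.

The point $x=0$ is excluded by $y_3=1$. For $x>0$ the equation forces $y_3=0$, so $x$ is infeasible exactly if it lies in one of the intervals $(\tau_{l+1},2\tau_l)$. These intervals have union $(0,2)$, and so $f^*=2$. The point $\tau_i$ lies only in the $i$-th interval. It is therefore feasible when $g$ is replaced by $g_i$.

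### A.2 Additional proofs

**Lemma 5** *For each definable $\mathcal S\subseteq\mathbb R^M$ there is $i_0$ with the following property. Let $l_1<\dots<l_M$ and $l_1'<\dots<l_M'$ be indices such that, for each $j$, either $l_j=l_j'$ or both exceed $i_0$. Then $(\tau_{l_j})_j\in\mathcal S$ if and only if $(\tau_{l_j'})_j\in\mathcal S$.*

*Proof* With $\alpha_0:=1$, let
$$\mathcal K_k^M:=\{\alpha\in\mathbb R^M\mid0<\alpha_j\le\sigma^k(\alpha_{j-1}),\ j=1,\dots,M\}.$$
These sets decrease with $k$. We first show by induction on $M$ that, for any finite definable partition of $\mathbb R^M$, the set $\mathcal K_k^M$ lies in one part for large $k$. For $M=1$, this is o-minimality.

For $M>1$, refine the partition to a cylindrical decomposition compatible with $\{\alpha_M>0\}$. By induction, some $\mathcal K_k^{M-1}$ lies in one cell of the projected decomposition. Above that cell, a single cell contains a band $0<\alpha_M<u(\alpha_1,\dots,\alpha_{M-1})$, with $u$ positive, continuous and definable. Every point of $\operatorname{cl}\mathcal K_k^{M-1}$ with $\alpha_{M-1}>0$ belongs to $\mathcal K_k^{M-1}$. Apply Lemma 1 on this closure, with $u$ replaced by zero outside $\mathcal K_k^{M-1}$. We obtain $\sigma^{k'}(\alpha_{M-1})\le u$ on $\mathcal K_k^{M-1}$ for some $k'$. Thus $\mathcal K_{k''}^M$ lies in the band for $k''>\max\{k,k'\}$.

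We now prove the lemma by induction on $M$, the case $M=0$ being trivial. Choose $k$ such that $\mathcal K_k^M$ is contained in $\mathcal S$ or disjoint from it. Choose $i_0\ge k$ that is valid for the $k$ fibers $\{\alpha'\mid(\tau_l,\alpha')\in\mathcal S\}$, $l\le k$. If $l_1,l_1'>k$, both tuples lie in $\mathcal K_k^M$ by the definition of $\tau_l$. Otherwise $l_1=l_1'\le k$, and the statement for the corresponding fiber applies. □

Fix a derivative order, and write $J\psi(\xi)$ for the list of derivatives of $\psi$ at $\xi$ up to that order, including the value. Given a definable set $\mathcal A$, call points $\xi^j=(x^j,y^j)\in\mathcal X\times\bar{\mathcal Y}$, $j=1,\dots,n$, a *witness for $\psi$* if $(\xi^j,J\psi(\xi^j))_j\in\mathcal A$.

**Lemma 6** *For each definable $\mathcal A$ and all sufficiently large $i$, if $g_i$ has a witness, then so does $g$.*

*Proof* The term $y_3$ can be absorbed into $\mathcal A$, so we consider $b-b_i$ and $b$. We have $Jb=Jb_l$ on the strip $\tau_{l+1}<y_1\le\tau_l$, and $Jb=0$ for $y_1=0$.

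Take a witness for $b-b_i$. If $y_1^j>0$, let $l(j)$ be the index of the strip containing $\xi^j$. List the distinct numbers among $i$, $i+1$ and all $l(j)$, $l(j)+1$ as $l_1<\dots<l_M$, where $M\le2n+2$. Define the positions $\nu$ and $\pi(j)$ by $l_\nu=i$ and $l_{\pi(j)}=l(j)$, and put $\pi(j)=0$ if $y_1^j=0$.

Let $\mathcal S$ be the set of $\alpha\in\mathbb R^M$ for which there are points $\xi^1,\dots,\xi^n\in\mathcal X\times\bar{\mathcal Y}$ satisfying two conditions:

* $y_1^j=0$ if $\pi(j)=0$, and $\alpha_{\pi(j)+1}<y_1^j\le\alpha_{\pi(j)}$ otherwise;
* $(\xi^j,J^j)_j\in\mathcal A$, where $J^j:=0$ if $\pi(j)\in\{0,\nu\}$, and $J^j:=Jb_{\alpha_{\pi(j)},\alpha_{\pi(j)+1}}(\xi^j)$ otherwise.

Let $\mathcal S'$ be the set of tuples $(\alpha_1,\dots,\alpha_\nu,\gamma,\alpha_{\nu+1},\dots,\alpha_M)$ for which such points exist with no $y_1^j$ or $y_2^j$ in $(\gamma/2,\gamma)$. Both sets are definable. For fixed $\mathcal A$, they depend only on the pattern $(M,\nu,\pi)$, and there are finitely many patterns. We may thus assume that $i$ exceeds the thresholds of Lemma 5 for all these sets.

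The given witness shows that $(\tau_{l_1},\dots,\tau_{l_M})\in\mathcal S$. By Lemma 5, this remains true after increasing $l_{\nu+1},\dots,l_M$ by $2n+1$. Take corresponding points. The $2n+1$ intervals $(\tau_l/2,\tau_l)$ with $i<l\le i+2n+1$ are disjoint, so one of them contains none of the $2n$ numbers $y_1^j,y_2^j$. Inserting its index after $l_\nu$ gives an increasing index tuple that defines a point of $\mathcal S'$. By Lemma 5 again, the indices

$$
l_1,\dots,l_\nu,\ \ i+1,\ \ l_{\nu+1}+1,\dots,l_M+1
$$

also define a point of $\mathcal S'$.

Take points $\xi^j$ for this last tuple. We check that $J^j=Jb(\xi^j)$, which makes them a witness for $b$. This is clear for $\pi(j)=0$. For $\pi(j)\notin\{0,\nu\}$, the indices at positions $\pi(j)$ and $\pi(j)+1$ are still consecutive, and $\xi^j$ lies in the corresponding strip. For $\pi(j)=\nu$, we have $\tau_{i+2}<y_1^j\le\tau_i$, so only $b_i$ or $b_{i+1}$ can contribute. The former requires $y_2^j\in(\tau_{i+1}/2,\tau_{i+1})$, and the latter requires $y_1^j$ to lie in the same interval. Both are excluded, so $Jb(\xi^j)=0=J^j$. □

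*Proof of Theorem 2* Suppose that a valid method, applied to $g$, announces a bound $t>0$ after finitely many subproblems. The other problem functions are fixed polynomials and can be absorbed into the data of (3).

The returned minimizers involve finitely many points $\xi$, and at each of them $Jb_i(\xi)\ne0$ for at most one $i$. For large $i$, these minimizers therefore remain feasible, with the same objective values, when $g$ is replaced by $g_i$.

For each subproblem reported infeasible, apply Lemma 6 to its constraint set with $v$ projected out. For each other subproblem, apply it to the same projection of the part of the constraint set on which $\Psi$ is below the returned value. In every case $g$ has no witness, so $g_i$ has none for large $i$.

All answers are thus also correct for $g_i$, and the method announces $t$ on receiving them. But $\tau_i$ is feasible for $g_i$, and $\tau_i<t$ for large $i$. This contradicts validity. □
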